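# AVERAGING BUYS ONE DIMENSION: WHAT A LEADERBOARD OF LINEAR RULES CAN SEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard can replace every per-condition score by a well-chosen average and remain almost as blind as before. A system that reconfigures at deployment has a concave risk profile on a $d$-dimensional space of operating conditions. Determining that profile to within $\eta$ takes about $\eta^{-d}$ point evaluations, although about $\eta^{-d/2}$ numbers describe it. We ask how many *averages* it takes when the measures may be chosen freely. The exponent is $\max\{2d/3,\ d-1\}$. The order is exact for $d\le2$ and tight up to logarithms otherwise, and at the transition $d=3$ a logarithm is necessary. This also gives the exponent of the Gelfand widths of Lipschitz convex functions in the uniform norm. From $d=3$ on, averaging therefore saves exactly one dimension, and collecting the saving requires scores reported to twice as many digits. Drawing the measures at random saves at most one further dimension, and nearly that much for large $d$. Convex rules reach $\eta^{-d/2}$ with neither randomness nor extra digits.

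## 1 INTRODUCTION

The maintainer of a leaderboard learns that two routing stacks can tie in every column and still differ widely on a user's workload. Each column scores a system at one task mixture, and the stacks differ between those mixtures. She decides to publish averages over mixtures instead. An average with full support responds to an improvement anywhere, but a gain in one place can cancel a loss in another. Her users all have different workloads, so she will need many averages.

Anonymous (2027) supplies the language for her problem. A system is represented by its *risk profile*, the lowest risk it can be configured to attain at each operating condition. Linear aggregation rules integrate the profile against a measure, and convex rules take a penalized worst case over measures. That paper measures what finitely many point masses miss, and shows that a full-support integral detects every strict dominance. It does not measure what finitely many *integrals* miss when profiles cross.

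*How many averages must be published before every deployer can choose, at their own condition, with regret of order $\eta$?*

Fewer averages are needed than point scores, but the saving is limited (Table 1).

**Table 1: The number of scores needed for accuracy $\eta$ is $\eta^{-\alpha}$, up to logarithms.** The middle rows are the results of this paper. A six-task simplex has $d=5$.

| What is published | Exponent $\alpha$ | $d=1$ | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|---|---|
| Point masses | $d$ | 1 | 2 | 3 | 5 |
| **Linear rules** | $\max\{2d/3,\ d-1\}$ | 2/3 | 4/3 | 2 | 4 |
| **Random linear rules** | between $\max\{d/2,\,d-2\}$ and $\max\{d/2,\,d-2+\frac4{d+2}\}$ | 1/2 | 1 | 3/2 to 9/5 | 3 to 25/7 |
| Convex rules | $d/2$ | 1/2 | 1 | 3/2 | 5/2 |

The outer rows are inherited. The first is Proposition 3 of Anonymous (2027), and is the uniform-norm case of the sampling theory of Bonito et al. (2026). The last is the approximation rate of Dudley (1974) and Bronshtein (1976). For linear rules, $d=1$ reduces to classical Sobolev widths (Höllig, 1979; Pinkus, 1985). For $d\ge2$, the best bounds we can extract from the literature are $2d/3\le\alpha\le d$, the lower one through Siegel and Xu (2024). We close this gap in every dimension. For $d\ge4$, neither end is correct. Appendix A credits the tools we borrow.

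We make three contributions.

**1. What averages cannot see (Section 3).** Any small linear suite misses a narrow spike accompanied by a faint ripple that cancels its scores. The ripple is compatible with concavity because $h^{-d}$ bumps of width $h$ can share $O(1/h)$ creases.

**2. What averages can see (Section 4).** Along each line, a concave profile has a bounded total amount of bending. Hashing the bends line by line and scale by scale matches the lower bound.

**3. Digits and randomness (Section 2).** We determine, up to logarithms, the trade-off between the number of scores and their precision. We also locate the exponent for random suites to within $4/(d+2)$.

## 2 THE BLIND GAP, AND WHAT EACH KIND OF RULE COSTS

**Profiles.** Let $\Omega\subset\mathbb R^d$ be a convex polytope with nonempty interior, such as a prevalence interval or a task simplex. A *profile* is a function $r=\min_\tau a_\tau$ on $\Omega$, where $\tau$ ranges over finitely many configurations and each $a_\tau$ is affine with gradient of Euclidean norm at most 1. Adding a constant makes risks nonnegative and changes nothing below. A *difference profile* is a difference of two profiles.

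**Suites.** A *suite* is a list $\Phi=(\Phi_1,\dots,\Phi_G)$ of rules. It is *linear* if $\Phi_i(r)=\int r\,d\mu_i$ for probability measures $\mu_i$. Its *blind gap* at reporting precision $\delta\ge0$ is

$$\beta_\delta(\Phi)=\sup\big\{\|r-r'\|_\infty:\ r,r'\text{ profiles},\ |\Phi_i(r)-\Phi_i(r')|\le\delta\text{ for all }i\big\}.$$

The gap governs selection. If $\beta_0\le\eta$, a deployer can replace each candidate by any profile with the same scores and select with regret at most $2\eta$, at every condition. If $\beta_0>\eta$, two candidates have identical scores, yet at some condition the wrong choice costs more than $\eta$.

Let $G_{\rm lin}(\eta,\delta)$ be the least size of a linear suite with $\beta_\delta\le\eta$, and put $G_{\rm lin}(\eta)=G_{\rm lin}(\eta,0)$. Throughout, $\eta$ is sufficiently small and $\ell=\log(1/\eta)$. The constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $\Omega$.

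**Theorem 1 (The cost of a linear suite).**

$$\begin{aligned}
&G_{\rm lin}(\eta)\asymp\eta^{-2d/3} &&(d=1,2),\\
\eta^{-2}\ell\ \lesssim\ &G_{\rm lin}(\eta)\lesssim\eta^{-2}\ell^4 &&(d=3),\\
\eta^{-(d-1)}\lesssim\ &G_{\rm lin}(\eta)\lesssim\eta^{-(d-1)}\ell &&(d\ge4).
\end{aligned}$$

*The lower bounds hold for arbitrary linear functionals.*

Requiring full support changes nothing. One can publish a full-support measure $\nu$ together with the mixtures $(\mu_i+\nu)/2$, at the price of one column.

**Remark 1 (Widths).** The upper bounds use only concavity and the Lipschitz bound. Let $\mathcal L$ be the convex 1-Lipschitz functions on $[0,1]^d$ bounded by 1. Theorem 1 says that the $G$-th Gelfand width of $\mathcal L-\mathcal L$ in the uniform norm has order $G^{-3/(2d)}$ for $d\le2$, and order $G^{-1/(d-1)}$ up to logarithms for $d\ge3$. The sampling numbers have order $G^{-1/d}$ and the entropy numbers $G^{-2/d}$.

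**Digits.** An average dilutes a local defect, so fewer scores must be reported more precisely.

**Theorem 2 (Scores against digits).** *Let $\alpha=\max\{2d/3,d-1\}$ and $0<\delta\le\eta/\ell^2$. Then*

$$\eta^{-\alpha}+\delta\eta^{-d-1}\ \lesssim\ G_{\rm lin}(\eta,\delta)\ \lesssim\ \ell^4\big(\eta^{-\alpha}+\delta\eta^{-d-1}\big).$$

For $d\ge3$, ignoring logarithms, the saving is absent at $\delta=\eta$ and first becomes complete at $\delta=\eta^2$.

**Randomness.** The witnesses for Theorem 1 are built against the suite, so a maintainer might draw the measures after submissions close. Let $G_{\rm ran}(\eta)$ be the least size of a random linear suite with the following property. For each fixed profile $r$, a decoder given the measures and the exact scores returns $\hat r$ with $\|\hat r-r\|_\infty\le\eta$ with probability at least $3/4$.

**Theorem 3 (Random suites).**

$$\eta^{-\max\{d/2,\ d-2\}}\ \lesssim\ G_{\rm ran}(\eta)\ \lesssim\ \ell^4\,\eta^{-\max\{d/2,\ d-2+4/(d+2)\}}.$$

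Randomness thus lowers the exponent in every dimension, and never by more than one.

**Convex rules.** For comparison, consider for $p\in\mathbb R^d$ the penalized worst case

$$F_p(r)=\max_{\omega\in\Omega}\big\{r(\omega)-\tfrac12|\omega-p|^2\big\}.$$

Up to an additive constant, this is the convex aggregation rule whose penalty is half the squared 2-Wasserstein distance to the point mass at $p$. The next statement is classical in substance, and only its reading as a suite is ours.

**Proposition 1 (Convex rules are optimal).** *Some suite of $O(\eta^{-d/2})$ rules $F_p$ has $\beta_{\eta/2}\le\eta$. Every suite of sup-norm continuous rules with $\beta_0\le\eta$ has size $\gtrsim\eta^{-d/2}$.*

Sections 3 and 4 prove Theorem 1, apart from the logarithm in the lower bound for $d=3$. The remaining proofs are in Appendix B.

## 3 WHAT AVERAGES CANNOT SEE

For all lower bounds we translate and dilate so that $[0,1]^d\subset\Omega$. This changes $\eta$ and $\delta$ by a common constant factor.

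**The cost of a perturbation.** Let $g$ be continuous, piecewise affine and supported in $[0,1]^d$. "Piecewise" always means finitely many pieces. Say that $g$ *costs at most* $\Lambda$ if there is a $\Lambda$-Lipschitz, convex, piecewise affine $q$ on $\mathbb R^d$ with $q+g$ and $q-g$ both convex. Cost bounds add under sums and differences.

Each of $q\pm g$ is then a maximum of finitely many affine functions. These lie below $q+\|g\|_\infty$, so their gradients have norm at most $\Lambda$. Hence $-(q\pm g)/\Lambda$ are profiles, and for a linear suite

$$\Phi(g)=0\quad\Longrightarrow\quad 2\|g\|_\infty\le\Lambda\,\beta_0(\Phi).\tag{1}$$

**Pyramids.** Let $Y\subset h\mathbb Z^d$ be such that the cubes $y+[-h,h]^d$, $y\in Y$, are disjoint and lie in $[0,1]^d$. For $z\in\mathbb R^Y$ put

$$\psi_y(\omega)=(h-\|\omega-y\|_\infty)_+,\qquad g_z=\sum_{y\in Y}z_y\psi_y .$$

**Lemma 1 (Shared creases).** *For each $w\in[0,\infty)^Y$ there is a convex piecewise affine $q_w$ such that $q_w+g_z$ is convex whenever $|z_y|\le w_y$ for all $y$, and*

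$$\operatorname{Lip}(q_w)\lesssim\min\big\{\|w\|_1,\ h^{-1/2}\|w\|_2,\ h^{-1}\|w\|_\infty\big\}.$$

*Proof.* The creases of $\psi_y$ lie on the set $\mathcal H_y$ of $d(d+2)$ hyperplanes

$$\omega_i-y_i\in\{0,\pm h\},\qquad \omega_i-y_i=\pm(\omega_k-y_k)\quad(i<k).$$

Since $Y\subset h\mathbb Z^d\cap[0,1]^d$, the union $\mathcal H=\bigcup_y\mathcal H_y$ has only $O(1/h)$ members. Set

$$c_H=\max\{w_y:H\in\mathcal H_y\},\qquad q_w=\sum_{H\in\mathcal H}c_H\operatorname{dist}(\cdot,H).$$

Take a line, with unit direction $\xi$, that crosses the members of $\mathcal H$ one at a time. Where it crosses $H$, with unit normal $\nu$, the slope of $q_w$ rises by $2c_H|\langle\nu,\xi\rangle|$.

At most one pyramid $\psi_y$ bends at that point, and then $H\in\mathcal H_y$. As $\psi_y$ is continuous and 1-Lipschitz, its gradient jumps by a multiple of $\nu$ of length at most 2. The slope of $g_z$ therefore falls by at most $2w_y|\langle\nu,\xi\rangle|\le2c_H|\langle\nu,\xi\rangle|$. So $q_w+g_z$ is convex on such lines, and by continuity on all lines.

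Finally, $\operatorname{Lip}(q_w)\le\sum_Hc_H$. This sum is at most $d(d+2)\|w\|_1$ and at most $|\mathcal H|\,\|w\|_\infty$. By Cauchy–Schwarz it is also at most $(d(d+2)|\mathcal H|)^{1/2}\|w\|_2$. □

Unless stated otherwise, $h\le1/8$ and $Y=3h\mathbb Z^d\cap[h,1-h]^d$, so that $M:=|Y|\asymp h^{-d}$.

*Proof of Theorem 1, lower bounds.* Given $G$ linear functionals, let $P$ be the orthogonal projection of $\mathbb R^Y$ onto the span of the vectors $(\Phi_i(\psi_y))_{y\in Y}$. Then $\Phi(g_z)$ depends only on $Pz$. With $e_y$ the standard basis,

$$\sum_y\|Pe_y\|_2^2=\sum_yP_{yy}\le G.\tag{2}$$

Take any $h\le cG^{-1/d}$, with $c$ small enough that $M\ge2G$. Choose $y$ with $P_{yy}=\|Pe_y\|_2^2\le G/M$, and let $z=e_y-Pe_y$. Then $\Phi(g_z)=0$, and $g_z(y)=h(1-P_{yy})\ge h/2$.

Apply the $\ell_1$ bound of Lemma 1 to the spike $e_y$ and the $\ell_2$ bound to the ripple $Pe_y$. They show that $g_z$ costs at most $C(1+\sqrt{G/(Mh)})$. By (1),

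$$\beta_0(\Phi)\gtrsim\frac{h}{1+\sqrt{Gh^{d-1}}}.\tag{3}$$

The choice $h=cG^{-1/d}$ gives $\beta_0\gtrsim G^{-3/(2d)}$. For $d\ge2$, the choice $h=cG^{-1/(d-1)}$ gives $\beta_0\gtrsim G^{-1/(d-1)}$. □

Between these two choices, the right side of (3) has order $G^{-1/2}h^{(3-d)/2}$. Below three dimensions the widest spike hides best, and above three the narrowest does. In three dimensions all widths tie, and stacking them gains a logarithm (Appendix B.1).

## 4 WHAT AVERAGES CAN SEE

Triangulate $\Omega$ and build a suite for each simplex. After an affine change of variables, it suffices to treat concave $L$-Lipschitz functions on

$$T=\{1\ge\omega_1\ge\dots\ge\omega_d\ge0\},$$

with $L$ depending only on $\Omega$. It also suffices to reach accuracy $O(\eta)$, since $\eta$ can then be rescaled.

**Bends.** Let $V_j=T\cap2^{-j}\mathbb Z^d$ and $J=\lfloor\log_2(1/\eta)\rfloor$. For $j\ge1$, call $V_j\setminus V_{j-1}$ *level $j$*. For $v$ at level $j$, let $\theta\in\{0,1\}^d\setminus\{0\}$ record the parities of the coordinates of $2^jv$, and put $v^\pm=v\pm2^{-j}\theta$.

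These two points round every coordinate of $v$ up, or every coordinate down, to the coarser grid. Rounding preserves the inequalities defining $T$, so $v^\pm\in V_{j-1}$. Define the *bend*

$$s_v(r)=r(v)-\tfrac12\big(r(v^-)+r(v^+)\big).$$

Every point of $T$ is within $O(\eta)$ of $V_J$. Induction on the level therefore gives, for each difference profile $g$,

$$\|g\|_\infty\le\max_{V_0}|g|+\sum_{j=1}^J\ \max_{v\text{ at level }j}|s_v(g)|+C\eta.\tag{4}$$

A *row* is a maximal set of points of one level that have the same $\theta$ and lie on one line parallel to $\theta$.

**Lemma 2 (Each row has a bending budget).** *Level $j$ consists of $O(2^{j(d-1)})$ rows, each with at most $2^j$ points. For concave $L$-Lipschitz $r$, every such row satisfies $\sum_v|s_v(r)|\le L\sqrt d\,2^{-j}$.*

*Proof.* Stepping backwards along a row's line in increments $2^{-j}\theta$ reaches a grid point of the unit cube with a zero coordinate. That point and $\theta$ determine the row, which gives the count. A coordinate with $\theta_i=1$ takes distinct odd multiples of $2^{-j}$ along the row, which gives the size.

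Along the line, the successive increments of $r$ over steps $2^{-j}\theta$ are nonincreasing and have absolute value at most $L\sqrt d\,2^{-j}$. Each bend is half the drop between two consecutive increments, and distinct points use distinct drops. The drops are nonnegative and total at most $2L\sqrt d\,2^{-j}$. □

The bends of a row thus form a vector of small $\ell_1$ norm. Such a vector can be sketched with an error-correcting code (Nelson et al., 2014).

**Lemma 3 (Hashing a row).** *Let $S$ be a subset of a row at level $j$, let $n=2^j$, and let $0<\epsilon\le1/2$. There is a family of at most*

$$C\epsilon^{-2}\min\{\log n,\ \log^2(2+n\epsilon^2)\}$$

*probability measures on $T$ with the following property. If a difference profile $g$ has $|\int g\,d\mu|\le\delta$ for each of them, then*

$$\max_{v\in S}|s_v(g)|\lesssim\epsilon/n+\delta(1+\epsilon|S|).$$

*Proof.* We need $n$ words of length $t$ over $K$ letters, any two agreeing in at most $\epsilon t$ positions. There are two standard constructions.

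- *Random words.* Take $K=\lceil6/\epsilon\rceil$ and $t=\lceil2\epsilon^{-1}\log_2n\rceil$. Two uniform words agree in at least $k=\lceil\epsilon t\rceil$ positions with probability at most $\binom tkK^{-k}\le2^{-k}\le n^{-2}$. A union bound gives a code with $Kt\lesssim\epsilon^{-2}\log n$.
- *Polynomials.* Take $m=\lceil\log n/\log(1/\epsilon)\rceil$ and a prime $K=t\in[m/\epsilon,4m/\epsilon]$. The polynomials of degree below $m$ over $\mathbb F_K$ give $K^m\ge n$ value tables, any two agreeing in fewer than $m\le\epsilon t$ positions. Since $m\le3+\log_2(2+n\epsilon^2)$, we have $Kt\lesssim\epsilon^{-2}\log^2(2+n\epsilon^2)$.

Use the code with the smaller $Kt$, and give each $v\in S$ its own word. A position and a letter define a *bucket* $B$, consisting of the points whose word has that letter in that position. For each nonempty bucket publish two measures: the law of a uniform $v\in B$, and the law of $v^\pm$ with an independent fair sign. The two integrals of $g$ differ by $|B|^{-1}\sum_{v\in B}s_v(g)$. Hence $|\sum_{v\in B}s_v(g)|\le2\delta|B|$.

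Fix $v$, and let $\gamma_{v'}\le\epsilon$ be the fraction of positions where the words of $v$ and $v'\ne v$ agree. Averaging over the $t$ buckets that contain $v$ gives

$$\Big|s_v(g)+\sum_{v'\ne v}\gamma_{v'}s_{v'}(g)\Big|\le2\delta\Big(1+\sum_{v'\ne v}\gamma_{v'}\Big)\le2\delta(1+\epsilon|S|).$$

Lemma 2, applied to both profiles, bounds the sum on the left by $2L\sqrt d\,\epsilon/n$ in absolute value. □

The two measures of a bucket have the same barycentre. Their difference ignores the affine part of a profile and reads only its curvature.

*Proof of Theorem 1, upper bounds.* Publish the values on $V_0$. Choose budgets $0<\eta_j\le\eta/2$ with $\sum_{j\le J}\eta_j\lesssim\eta$. At level $j$, either publish all values on $V_j$, or apply Lemma 3 to every row with $\epsilon=2^j\eta_j\le1/2$.

In both cases, a difference profile with zero scores has level-$j$ bends $O(\eta_j)$. So $\beta_0\lesssim\eta$ by (4). The cheaper option uses

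$$G_j\lesssim\min\Big\{2^{jd},\ \ 2^{j(d-3)}\eta_j^{-2}\min\{\ell,\ \log^2(2+8^j\eta_j^2)\}\Big\}$$

measures. It remains to choose the budgets.

*Case $d\le2$.* Put $j_*=\lfloor2J/3\rfloor$ and $\eta_j=\frac\eta2(1+|j-j_*|)^{-2}$. The levels $j\le j_*$ use $O(2^{j_*d})=O(\eta^{-2d/3})$ measures in total. For $i\ge1$ we have $G_{j_*+i}\lesssim\eta^{-2d/3}2^{-i}(1+i)^6$, which sums to the same order.

*Case $d=3$.* Put $\eta_j=\eta/(2J)$. Each of the $J$ levels uses $O(\eta^{-2}\ell^3)$ measures.

*Case $d\ge4$.* Put $\eta_{J-i}=\frac\eta2(1+i)^{-2}$. Then $G_{J-i}\lesssim\eta^{-(d-1)}\ell\,2^{-i}(1+i)^4$, which sums to $O(\eta^{-(d-1)}\ell)$. □

## 5 DISCUSSION

Point masses, linear rules and convex rules carry polynomially different amounts of information about a profile. A deployer who knows their distribution over conditions needs only one integral. A leaderboard serving every deployer needs a description of the whole profile, and for that purpose linear rules are inefficient. For $d\ge5$ they fall polynomially short of convex rules even when drawn at random. A penalized worst case does better because its maximizer moves with the profile and is drawn to the creases.

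**Scope.** These are worst-case asymptotic results at fixed dimension. The witnesses have more configurations as the suite grows, and real pipelines may be much simpler. We count published numbers, and do not count the work of computing them. Two gaps remain: the logarithmic factors for $d\ge3$, and the exact exponent for random suites when $d\ge3$.

## A RELATED WORK

**Recovering convex functions.** Bonito et al. (2026) determine the sampling numbers of Lipschitz convex functions in every $L_p$, up to logarithms. Those numbers concern point values, as do the covering bounds of Wang (2026) for benchmarks modelled by support functions. Konovalov and Maiorov (2010) find Kolmogorov widths of these classes in $L_1$. Novak (1995) relates optimal recovery to widths for nonsymmetric convex classes.

**The earlier lower bound.** Siegel and Xu (2024) show that ReLU ridge functions have Kolmogorov widths $\gtrsim G^{-3/(2d)}$ in $L_2$. Gelfand and linear widths of symmetric convex sets coincide in the uniform norm (see DeVore et al., 2026, Proposition 4.5). Together these facts imply $\alpha\ge2d/3$, which Section 3 reproves directly. To our knowledge, the lower bound $\alpha\ge d-1$, the logarithm at $d=3$, the upper bounds for $d\ge2$, and the multivariate Theorems 2 and 3 are new.

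**Borrowed tools.** Dyadic budgets and the trace identity (2) are standard in the theory of widths (Pinkus, 1985). Lemma 3 adapts the point-query sketch of Nelson et al. (2014), whose polynomial version appears in DeVore (2007). Megow et al. (2026) use related dyadic sketches for univariate distribution functions. Theorem 3 uses the Gaussian estimator of Mathé (1991), and a spike hidden in noise as in Price and Woodruff (2011). Proposition 1 combines Dudley's construction, in the max-plus form of Akian et al. (2008), with the antipodal argument of DeVore et al. (1989).

## B REMAINING PROOFS

### B.1 The logarithm in dimension three

Let $d=3$, and let a linear suite of size $G$ have $\beta_0\le\eta$. Section 3 gives $G\gtrsim\eta^{-2}$. Consider the $N\asymp\log G$ integers $j$ with $G^{1/3}\le2^j\le G^{1/2}$. Let $\mathcal Q$ consist of all half-open dyadic cubes in $[0,1)^3$ with these side lengths $2^{-j}$.

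For $Q$ of side $2^{-j}$, put $h=2^{-j}/8$ and let $y^\pm$ be the centre of $Q$ shifted by $\pm(2h,0,0)$. Using pyramids of this width, define

$$\phi_Q=h^{-1}(\psi_{y^+}-\psi_{y^-}).$$

Lemma 1 applies to the pyramids of each fixed $j$. Bisect $Q$ in the first coordinate, and let $\chi_Q$ be $\pm1$ on the half containing $y^\pm$ and zero off $Q$. Then $|\phi_Q|\le1$, and $\int\chi_Q\phi_Q=c_0|Q|$ for an absolute constant $c_0>0$. The Haar functions $|Q|^{-1/2}\chi_Q$ are orthonormal.

For $u\in\mathbb R^{\mathcal Q}$ put $f_u=\sum_Q|Q|^{1/2}u_Q\phi_Q$. Its pyramid coefficients have size $\asymp h^{1/2}|u_Q|$. Apply the $\ell_2$ bound of Lemma 1 at each scale, and then Cauchy–Schwarz over the $N$ scales. Also note that each point lies in at most one cube per scale. These give

$$f_u\text{ costs at most }C\sqrt N\|u\|_2,\qquad \|f_u\|_\infty\le\Big(\sum_j8^{-j}\Big)^{1/2}\|u\|_2\le\sqrt{2/G}\,\|u\|_2.\tag{5}$$

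Draw $x$ uniformly from $[0,1)^3$ and let $u(x)=(|Q|^{-1/2}\chi_Q(x))_Q$. The function $f_{u(x)}$ has two pyramids per scale, so the $\ell_1$ bound shows that it costs at most $C\sum_j2^j\lesssim\sqrt G$. Moreover,

$$\mathbb E\,f_{u(x)}(x)=\sum_Q\int\chi_Q\phi_Q=c_0N.$$

Let $P$ be the orthogonal projection onto the row space of the map $u\mapsto\Phi(f_u)$. Orthonormality gives $\mathbb E\,u(x)u(x)^\top=I$, so $\mathbb E\|Pu(x)\|_2\le\sqrt G$.

The function $g^x=f_{u(x)}-f_{Pu(x)}$ has zero scores. By (5) it costs at most $C(\sqrt G+\sqrt N\|Pu(x)\|_2)$, and $\mathbb E\,g^x(x)\ge c_0N-\sqrt2$. Applying (1) and taking expectations,

$$c_0N-\sqrt2\lesssim\beta_0\sqrt{NG}.$$

For small $\eta$, $N$ is large, and therefore $G\gtrsim\eta^{-2}N\gtrsim\eta^{-2}\ell$. □

### B.2 Scores against digits (Theorem 2)

*Lower bound.* The term $\eta^{-\alpha}$ comes from Theorem 1. For the other term, take $h=2\eta$. Each $\psi_y$ is the difference of the profiles $-\|\omega-y\|_\infty$ and $-\max\{h,\|\omega-y\|_\infty\}$, and has height $h>\eta$. So for each $y$, some published measure must give $\int\psi_y\,d\mu_i>\delta$. Since $\sum_y\psi_y\le h$, one probability measure can do this for at most $h/\delta$ sites. Hence $G\ge M\delta/h\gtrsim\delta\eta^{-d-1}$.

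*Upper bound.* Publish all values on the grids $V_j$ with $2^j\le\eta^{-2/3}$. At each finer level $j\le J$, cut every row into at most $1+4^j\delta$ pieces of at most $\lceil2^{-j}/\delta\rceil$ points. Apply Lemma 3 to each piece with $\epsilon=2^j\eta/(2J)$.

If all scores of a difference profile are at most $\delta$ in absolute value, every bend is $O(\eta/J+\delta)$. By (4), $\beta_\delta\lesssim\eta+J\delta\lesssim\eta$.

The coarse grids use $O(\eta^{-2d/3})$ measures. A finer level uses

$$O\big(2^{j(d-3)}(1+4^j\delta)\,\eta^{-2}\ell^3\big)=O\big(\ell^3(\eta^{-\alpha}+\delta\eta^{-d-1})\big),$$

because $\eta^{-2/3}<2^j\le\eta^{-1}$. There are $O(\ell)$ levels. □

### B.3 Random suites (Theorem 3)

*Lower bound.* Take $4h\le a\le1$. Independently draw a uniform site $y\in Y$, a fair bit $\sigma$, and a vector $\xi\in[-1,1]^Y$ whose coordinates are independent with density $\cos^2(\pi t/2)$. Put

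$$z=h\xi+\sigma ae_y,\qquad r=-\big(q_{h\mathbf 1}+q_{e_y}+g_z\big)/\Lambda_0 .$$

By Lemma 1, $r$ is a profile for a suitable constant $\Lambda_0$. We have $g_z(y)=h^2\xi_y+\sigma ah$. Given $y$, the ranges of $r(y)$ under $\sigma=0$ and $\sigma=1$ are therefore at least $ah/(2\Lambda_0)$ apart. Set $ah=5\Lambda_0\eta$. A successful decoder, together with knowledge of $y$, then determines $\sigma$.

Condition on the suite and on $y$, and let $P$ be as in Section 3. The scores are a function of

$$Pz/h=P(\xi+\sigma b),\qquad b=(a/h)Pe_y .$$

Let $\varphi$ be the square root of the joint density of $\xi$, extended by zero. It is Lipschitz. Its partial derivatives are orthogonal in $L_2$, each with norm $\pi/2$. The Hellinger bound on total variation gives

$$\operatorname{TV}(\xi,\xi+b)\le\|\varphi-\varphi(\cdot-b)\|_{L_2}\le\|\langle b,\nabla\varphi\rangle\|_{L_2}=\tfrac\pi2\|b\|_2 .$$

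Guessing $\sigma$ with probability $3/4$ requires expected total variation at least $1/2$. By (2),

$$\frac12\le\frac{\pi a}{2h}\sqrt{G/M},\qquad\text{so}\qquad G\gtrsim h^{2-d}/a^2 .$$

The choice $a=4h$ has $h\asymp\sqrt\eta$ and gives $G\gtrsim\eta^{-d/2}$. The choice $a=1$ has $h\asymp\eta$ and gives $G\gtrsim\eta^{-(d-2)}$.

*Upper bound.* Work on $T$ as in Section 4. We use two known facts.

1. The concave $L$-Lipschitz functions on $T$ vanishing at the origin contain a sup-norm net of radius $Cm^{-2/d}$ with at most $\exp(m)$ members (Bronshtein, 1976).
2. Let $A$ have $k$ rows and independent $N(0,1/k)$ entries. For fixed $w$ and $0<t<1$, the standard chi-square bound gives $\big|\|Aw\|_2^2-\|w\|_2^2\big|\le t\|w\|_2^2$, except with probability $2\exp(-kt^2/8)$.

Publish the $O(\eta^{-d/2})$ values on $V_{j_0}$, where $j_0=\lfloor J/2\rfloor$. Let $s(r)$ be the vector of all $O(\eta^{-d})$ bends at levels $j_0<j\le J$. By Lemma 2,

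$$\|s(r)\|_1\lesssim\sum_{j_0<j\le J}2^{j(d-2)}\lesssim\Sigma,\qquad \Sigma:=\begin{cases}\eta^{1/2},&d=1,\\ \ell\,\eta^{2-d},&d\ge2.\end{cases}$$

Let $m=\lceil(\ell^3\Sigma\eta^{-2})^{d/(d+2)}\rceil$, and draw independent Gaussian matrices $A,A'$ as in fact 2, with $64m$ rows each. Each entry of $As(r)$ or $A's(r)$ is an integral against a signed measure, and so is a known linear combination of two averages. Publish those averages.

*Finding a nearby profile.* Bends ignore additive constants, and $\|w\|_2^2\le\|w\|_1\|w\|_\infty$ for every vector $w$. So some net member $r_0$ satisfies $\|s(r)-s(r_0)\|_2^2\lesssim\Sigma m^{-2/d}$.

The decoder picks the net member $r_1$ minimizing $\|As(r)-As(r_1)\|_2$. Apply fact 2 with $t=1/2$ and a union bound over the net. Except with probability $2\exp(-m)$, the residual $w=s(r)-s(r_1)$ satisfies

$$\|w\|_2^2\le3\|s(r)-s(r_0)\|_2^2\lesssim\Sigma m^{-2/d}.$$

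*Estimating the residual.* The decoder knows $A'w$ and forms $\hat s=s(r_1)+A'^{\top}A'w$. If $w=0$, this is exact. Otherwise, since $A'$ is independent of $w$, apply fact 2 to all vectors $e_v\pm w/\|w\|_2$ with $t=C\sqrt{\ell/m}$. By polarization, with probability tending to 1 as $\eta\to0$,

$$\|\hat s-s(r)\|_\infty\le t\|w\|_2\lesssim\big(\ell\,\Sigma\,m^{-1-2/d}\big)^{1/2}\le\eta/\ell .$$

Starting from $V_{j_0}$, set $\hat r(v)=\frac12(\hat r(v^-)+\hat r(v^+))+\hat s_v$ level by level. Extend to $T$ by rounding down to $V_J$. As in (4), the error is $O(\eta)$. The failure probability tends to zero, so a union bound covers all simplices of $\Omega$.

Finally, $m\lesssim\ell\eta^{-1/2}$ for $d=1$ and $m\lesssim\ell^4\eta^{-d^2/(d+2)}$ for $d\ge2$. Since $d^2/(d+2)=d-2+4/(d+2)$, this is the stated bound. □

### B.4 Convex rules (Proposition 1)

Let $p$ range over a $\sqrt\eta$-net of the set of points within distance 1 of $\Omega$. Such a net needs $O(\eta^{-d/2})$ points. Put

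$$\hat r(\omega)=\min_p\big\{F_p(r)+\tfrac12|\omega-p|^2\big\}.$$

The definition of $F_p$ gives $\hat r\ge r$. For the reverse direction, let $a$ be the gradient of a configuration optimal at $\omega$, and choose $p$ so that $b=\omega-p$ satisfies $|a-b|\le\sqrt\eta$. Then

$$F_p(r)\le\sup_{x\in\mathbb R^d}\big\{r(\omega)+\langle a,x\rangle-\tfrac12|x+b|^2\big\}=r(\omega)-\tfrac12|b|^2+\tfrac12|a-b|^2 .$$

So $\hat r\le r+\eta/2$. Changing every score by at most $\delta$ changes $\hat r$ by at most $\delta$. Hence $\beta_\delta\le\eta/2+\delta$.

For the lower bound, take $G$ continuous rules and choose $h\asymp G^{-1/d}$ with $M>G$. By Lemma 1, $r_z=-(q_{h\mathbf 1}+g_z)/\Lambda_0$ is a profile whenever $\|z\|_\infty=h$. The Borsuk–Ulam theorem gives such a $z$ with $\Phi(r_z)=\Phi(r_{-z})$. These two profiles differ by $2h^2/\Lambda_0\gtrsim G^{-2/d}$ in sup norm. □
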